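# Measuring Overlap in Mixed Membership Network Autoregression: The Minimax Rate for the Average Largest Weight

Claude

*Autonomous unpublished manuscript*

**Summary** Wang and Xu measure the overlap of latent groups in a network autoregression by the average of each unit's largest membership weight. We determine how accurately this quantity can be estimated. We keep their Gaussian model and their main conditions: a fixed number of well-separated groups, balanced activity, and a positive fraction of pure units in every group. Consider $N$ units, $T$ periods, and all networks with expected degrees at least of order $d$. If $T\ge CN$ and $C\log N\le d\le N/\log N$, the minimax error has order $\log(1+\epsilon\sqrt{\log N})/\log N$, where $\epsilon^2=1/d+N/T$. Overlap is therefore estimable at rate $\log\log N/\log N$ when $T/N$ is a large constant, although the memberships themselves are not consistently estimable. When $T/N$ is a small constant, no estimator of overlap is uniformly consistent.

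**JEL Classification:** C14, C32, C38.

**Keywords:** *Network Autoregression, Mixed Membership, Minimax Rate, Nonsmooth Functional, Bias Correction.*

## 1. INTRODUCTION

The case for a mixed membership model rests on evidence that latent groups overlap. Wang and Xu (henceforth WX) supply such evidence for U.S. financial firms. They fit a vector autoregression whose coefficient matrix is an unobserved, degree-normalized random network, and estimate a membership vector $\pi_i$ for each firm. They then report the value 0.632 for

$$
\Psi(\Pi)=\frac1N\sum_{i=1}^N\max_{1\le a\le K}\pi_{ia},
$$

which would equal one under an exclusive partition.

The theory in WX concerns the individual vectors $\pi_i$. It implies that the plug-in estimate of $\Psi$ has error $O_p(\sqrt{\log N/d+N/T})$ when $T\gg N\log N$ and expected degrees are at least of order $d\gg\log N$. Averaging over units might be expected to give a much smaller error. However, the maximum is not differentiable at ties, so noise does not cancel among units that are evenly split between two groups. Many estimated memberships in the WX application lie near such a split.

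This paper finds the exact order of the possible improvement. Put

$$
\epsilon^2=\frac1d+\frac NT,\qquad r=\frac{\log(1+\epsilon\sqrt{\log N})}{\log N}. \tag{1.1}
$$

Over the parameter class of Section 2.1, and for $C_*\log N\le d\le N/\log N$, the minimax error for $\Psi$ has order $r$ whenever $T\ge C_*N$. The regimes are as follows.

| Panel length | Order of the minimax error |
|---|---|
| $T\le c_*N$ | $1$ |
| $C_*N\le T\le N\log N$ | $\log(1+N\log N/T)/\log N$ |
| $T\ge N\log N$ | $\sqrt{(1/d+N/T)/\log N}$ |

Three conclusions follow. First, in the regime of WX, their implied bound can be improved by a factor $\log N$ in the network term and $\sqrt{\log N}$ in the time term, and by no more. Second, overlap can be measured from panels too short to recover the memberships. At $T=C_*N$, even the entire cross-sectional distribution of memberships is consistently estimable. Third, a panel length of order $N$ is necessary.

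The paper is related to three literatures. The first studies optimal estimation from an observed mixed membership network. Jin and Ke (2017), Jin et al. (2024) and Ke and Wang (2022) treat the membership vectors. Noskov and Panov (2023) and Jiang and Fan (2024) treat the interaction matrix. We have a different target and do not observe the network.

The second recovers groups from dynamics on a hidden graph. It includes Guðmundsson and Brownlees (2021), and Chevallier and Ost (2024), who give lower bounds governed by $T/N$ for pure communities in a binary model. We know of no earlier minimax result for overlap in such models.

The third, which is closest in method, concerns nonsmooth functionals. Polynomial approximation and moment-matching priors come from Lepski et al. (1999) and Cai and Low (2011). The latter obtain the rates $1/\sqrt{\log N}$ and $\log\log N/\log N$ for the average absolute value of $N$ Gaussian means. Our localization follows Jiao et al. (2015) and Wu and Yang (2016), and products of split-sample estimates appear in Koltchinskii and Li (2023). Those arguments start from independent observations in known coordinates. Here the coordinates must be learned, possibly from inconsistent eigenvectors, and both the dynamics and the degree normalization couple all units. Overcoming these obstacles, in both the upper and the lower bound, is our technical contribution.

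Section 2 gives the model, the lower bounds, the estimator and its theory. Section 3 concludes. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The canonical basis vectors are $e_a$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. TV denotes total variation distance. Constants $c,C$ depend only on the fixed quantities of Section 2.1. "With high probability" means with probability tending to one, uniformly over the parameter class. Throughout, $N$ is sufficiently large.

## 2. MODEL, LOWER BOUNDS, AND ESTIMATION

### 2.1. The model

Fix $K\ge2$, $0<\rho<1$ and $0<\underline u<\bar u$. The rows $\pi_i'$ of $\Pi\in\mathbb R^{N\times K}$ lie in the probability simplex, and $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_N)$ has positive diagonal.

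**DEFINITION 2.1 (WX).** *The links $A_{ij}\sim\mathrm{Bernoulli}(\theta_i\theta_j\pi_i'B\pi_j)$, $1\le i,j\le N$, are independent. The weight $\Phi_{ij}$ is $A_{ij}$ times an independent $\mathrm{Uniform}(\underline u,\bar u)$ variable. Let $D$ be diagonal with entries $D_i=\sum_j(\Phi_{ij}+\Phi_{ji})$, and put $\boldsymbol\Phi=\rho D^{-1/2}\Phi D^{-1/2}$, with $0^{-1/2}=0$. Given $\Phi$, the panel $Y_1,\dots,Y_T$ is a stationary path of*

$$
Y_t=\mu+\boldsymbol\Phi Y_{t-1}+\sigma\xi_t,\qquad \xi_t\overset{iid}\sim\mathcal N(0,I_N).
$$

Only the panel is observed. As WX show, $\|\boldsymbol\Phi\|\le\rho$. Write $\bar D=\mathbb ED$ and $B^S=(B+B')/2$.

Fix $0<c_0\le1/(3K)$ and a constant $z$ that is sufficiently large given $(K,\rho,\underline u,\bar u)$. These two size restrictions are needed only for the lower bounds. Let $\mathcal M(d)$ contain all admissible $(\Pi,B,\Theta,\mu,\sigma)$ satisfying the following conditions.

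**ASSUMPTION 2.1.**

1. *$B$ has positive entries and unit diagonal. The eigenvalues of $B^S$ and of $K\Pi'\Theta^2\Pi/\|\Theta\|_F^2$ lie in $[1/z,z]$, as does $\sigma$.*
2. *$\theta_{\max}\le z\theta_{\min}$ and $d\le\|\Theta\|_F^2\le zN$.*
3. *The two largest eigenvalues of $B^S\Pi'\Theta\bar D^{-1}\Theta\Pi$ satisfy $\lambda_1-\lambda_2\ge\lambda_1/z$. The entries of its leading right eigenvector are within a factor $z$ of each other.*
4. *For each $a$, at least $c_0N$ units have $\pi_i=e_a$.*

These are uniform versions of the parameter restrictions in Assumptions 2.1, 2.2 and 2.4 of WX. We do not assume access to a vertex-hunting routine. Our estimator does not use part 3, which is kept so that the lower bounds apply within their class. Since $d$ bounds the activity only from below, $\mathcal M(d)$ includes dense networks.

### 2.2. Lower bounds

The infima below run over all estimators based on the panel, including randomized ones.

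**THEOREM 2.1.** *Let $T\ge N$ and $d\ge\log N$. Suppose either that $d\le N/\log N$, or that $T\ge N\log N$ and $d\le N/100$. Then*

$$
\inf_{\hat\Psi}\sup_{\mathcal M(d)}\mathbb P\big(|\hat\Psi-\Psi(\Pi)|\ge c\,r\big)\ge\tfrac14 .
$$

The proof places half of the units near a tie and draws their positions from two priors with many equal moments. We remove the dynamics by simulating the panel from noisy links and noisy degrees. The degrees still couple the links, and we control this coupling by a Fourier estimate that holds for complex membership weights.

**THEOREM 2.2.** *There is $c_*>0$ such that, if $T\le c_*N$ and $d\le N/100$, then*

$$
\inf_{\hat\Psi}\sup_{\mathcal M(d)}\mathbb P\big(|\hat\Psi-\Psi(\Pi)|\ge 1/(6K)\big)\ge\tfrac14 .
$$

The proof shows that such a panel cannot reliably distinguish an exclusive partition from a population in which a fixed fraction of units is evenly split.

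For comparison, the same tools give a benchmark for the individual memberships. Let $\mathcal P_K$ denote the permutation matrices.

**PROPOSITION 2.1.** *If $N\le T\le N^{3/2}$ and $d\le N/100$, then*

$$
\inf_{\hat\Pi}\sup_{\mathcal M(d)}\mathbb P\Big(\min_{P\in\mathcal P_K}N^{-1}\|\hat\Pi-\Pi P\|_F^2\ge cN/T\Big)\ge\tfrac14 .
$$

### 2.3. Estimation

When $T/N$ is bounded, sample singular vectors need not be consistent. We therefore use them only as instruments. The instruments produce $k+1$ nearly independent and nearly unbiased measurements of each unit's position, all in the same coordinates. Products of these measurements estimate polynomials without bias, whatever the noise distribution. We take

$$
k=\big\lfloor c_3\log N/\log(e+\epsilon\sqrt{\log N})\big\rfloor .
$$

All tuning constants are chosen in the Appendix.

**The bias correction.** Let $y_0,\dots,y_k\in\mathbb R^K$ be row vectors. Define a window $L$, a scale $\lambda$ and a center $\bar y$ as follows.

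- In the *local case*, $\epsilon\sqrt{\log N}\le c_1$, put $L=C_2\epsilon\sqrt{\log N}$, $\lambda=\max(\|y_0\|,c_2)$ and $\bar y=y_0/\lambda$.
- In the remaining *global case*, put $L=C_2$, $\lambda=1$ and $\bar y=0$.

Set $u_l=(y_l/\lambda-\bar y)/L$ for $1\le l\le k$.

Given a Lipschitz function $\phi$ on $\mathbb R^K$, take the Jackson polynomial of degree at most $k$ for $u\mapsto\{\phi(\bar y+Lu)-\phi(\bar y)\}/L$ on $[-1,1]^K$; see (F3) in the Appendix. Replace each monomial $u(a_1)\cdots u(a_j)$, where $a_1\le\dots\le a_j$ index coordinates, by $u_1(a_1)\cdots u_j(a_j)$. Call the result $\mathcal Q(u_1,\dots,u_k)$, and define

$$
h_\phi(y_0,\dots,y_k)=\phi(\bar y)+L\,\mathcal Q\,\min\{1,N^{1/40}/w\},\qquad w=\prod_{l=1}^k(1+\|u_l\|). \tag{2.1}
$$

Let $\mathcal G$ be an $N^{-2}$-net, of polynomial size, of the $K\times K$ matrices with $\|G\|,\|G^{-1}\|\le C_1$. Given measurements $y_{il}$, a 1-Lipschitz function $g$ and $G\in\mathcal G$, put

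$$
\hat m(g,G)=\frac1N\sum_{i=1}^Nh_\phi(y_{i0},\dots,y_{ik}),\qquad
\phi(y)=g\Big(\frac{yG^{-1}}{\max(\|yG^{-1}\|_1,c_4)}\Big). \tag{2.2}
$$

**Algorithm 1**

**Input:** the panel, $K$, $d$, and a 1-Lipschitz function $f$ on the simplex, extended to $\mathbb R^K$ with the same constant.

1. *Remove the intercept.* With $T_1=\lfloor T/3\rfloor$, replace the panel by $(Y_t-Y_{t+2T_1})/\sqrt2$, $t\le T_1$. Form four consecutive blocks $b=0,1,2,3$ of $T_0\asymp T$ transitions. Let $\hat\Sigma_b$ and $\hat C_b$ be the block averages of $Y_{t-1}Y_{t-1}'$ and $Y_tY_{t-1}'$.

2. *Check for sparsity.* Let $\tilde F$ minimize $\|F\hat\Sigma_0-\hat C_0\|_{\max}$ over matrices $F$ whose rows have $\ell_1$ norm at most $C$. If $\|\tilde F\|_{\max}\ge N^{-1/6}$, set $\hat A_{ij}=1\{\tilde F_{ij}>N^{-1/5}\}$, $M_b=N\hat A/(\mathbf 1'\hat A\mathbf 1)$ and $J_b=I$ for $b=1,2,3$. Otherwise set $J_b=\hat\Sigma_b\hat\Sigma_0^{-1}$ and
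$$
M_b=\hat C_b\hat\Sigma_0^{-1}+\hat\sigma W_b^*\big(\tau^{-1}I-T_0^{-1}\hat\Sigma_0^{-1}\hat\Sigma_b\hat\Sigma_0^{-1}\big)^{1/2}.
$$
Here $\tau=cT$, $\hat\sigma^2=\mathrm{tr}\,\hat\Sigma_0/N$, and the $W_b^*$ are independent standard Gaussian matrices.

3. *Construct instruments.* Put each index in a set $\mathcal C$ independently with probability $1/2$. Take the $K$ leading left singular vectors of the columns $\mathcal C$ of $M_1$. Project each row onto the ball of radius $C/\sqrt N$ to obtain $V$.

4. *Construct measurements.* Assign the indices outside $\mathcal C$ independently to sets $\mathcal C_0,\dots,\mathcal C_k$, with probabilities $q_0=1/2$ and $q_l=1/(2k)$ for $l\ge1$. Let $V_l$ be $V$ with the rows outside $\mathcal C_l$ set to zero. Let $y_{il}$ be row $i$ of $\sqrt N\,M_2V_l(V'M_2V_l)^{-1}$.

5. *Estimate the normalization.* With $\tilde V=J_2V$, set $\hat Q=V'M_2V\,\{V'M_3V(\tilde V'M_3V)^{-1}\}'$.

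6. *Locate the groups.* Put $t_0=4C_3r/c_0$. Let $g_0(v)$ be the norm of the negative part of $v$, and let $g_a(v)=\min(\|v-e_a'\|,t_0)$. Choose $\hat\Gamma\in\mathcal G$ such that, for $a=1,\dots,K$,
$$
\hat m(g_0,\hat\Gamma)\le2C_3r,\qquad \hat m(g_a,\hat\Gamma)\le t_0-2C_3r,\qquad |(\hat\Gamma\hat Q\hat\Gamma')_{aa}-1|\le2C_3r .
$$

**Output:** $\hat\Psi_f=\hat m(f,\hat\Gamma)$, or zero if a step is undefined.

### 2.4. Large-sample theory

**ASSUMPTION 2.2.** *$T\ge C_*N$ and $d\ge C_*\log N$, for a sufficiently large constant $C_*$.*

Put $\eta=N^{-1/13}$. The first lemma shows that the measurements follow a model with independent errors, up to a polynomially small remainder.

**LEMMA 2.1.** *Under Assumptions 2.1 and 2.2, there are deterministic $\alpha_i\asymp1$, random scalars $S_i$, random matrices $\Gamma\in\mathbb R^{K\times K}$ and $\Gamma_l\in\mathbb R^{2K\times K}$, and random row vectors $\omega_{il}\in\mathbb R^{2K}$ with the following properties. The constants do not depend on $k\le\log N$.*

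*(a) With high probability, $\|\Gamma\|,\|\Gamma^{-1}\|,\|\Gamma_l\|\le C_1$, $\max_i|S_i-1|\le\eta$, $\|\Gamma\hat Q\Gamma'-B\|\le Cr$, and*

$$
\frac1N\sum_{i,l}\|y_{il}-S_iy_{il}^*\|\le Ck^2\epsilon\eta,\qquad
y_{il}^*=\alpha_i\pi_i'\Gamma+\epsilon q_l^{-1/2}\omega_{il}\Gamma_l . \tag{2.3}
$$

*(b) Conditionally on a $\sigma$-field $\mathcal F$, and on an $\mathcal F$-measurable event of high probability, the $\omega_{il}$ are independent and centered. They satisfy $\mathbb E\|\omega_{il}\|^2\le C$ and $\mathbb P(\|\omega_{i0}\|>C\sqrt{\log N})\le N^{-2}$.*

The factors $S_i$ come from the realized degrees. They depend on the errors, and their fluctuations can be as large as $\epsilon$. Division by $\lambda$ in (2.1) removes them.

**LEMMA 2.2.** *Under Assumptions 2.1 and 2.2, there is a constant $C_3$ with the following property. For any deterministic family of at most $e^{\sqrt N}$ 1-Lipschitz functions, with high probability*

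$$
|\hat m(g,G)-m(g,G)|\le C_3r,\qquad
m(g,G)=\frac1N\sum_{i=1}^Ng\Big(\frac{\pi_i'\Gamma G^{-1}}{\|\pi_i'\Gamma G^{-1}\|_1}\Big),
$$

*simultaneously for all $g$ in the family and all $G\in\mathcal G$.*

**THEOREM 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(a) If $f$ is 1-Lipschitz and invariant under relabeling of the groups, then with high probability*

$$
\Big|\hat\Psi_f-\frac1N\sum_{i=1}^Nf(\pi_i)\Big|\le Cr .
$$

*(b) If also $r^{-(K-1)}\le N^{1/3}$, there is an estimator of the distribution $N^{-1}\sum_i\delta_{\pi_i}$ whose 1-Wasserstein error, after relabeling, is at most $Cr$ with high probability.*

The function $f(\pi)=\max_a\pi_a$ satisfies the conditions of part (a). Hence $r$ is the minimax rate for $\Psi$ whenever the conditions of Theorems 2.1 and 2.3 both hold. The Wasserstein error bounds the error in $\Psi$, so part (b) is then optimal as well. At $T=C_*N$, both rates have order $\log\log N/\log N$, while Proposition 2.1 rules out uniformly consistent estimation of $\Pi$.

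## 3. CONCLUSION

Measuring overlap is an easier problem than recovering memberships, and it becomes feasible once the panel length is a large multiple of the number of units. In long panels, however, averaging over $N$ units reduces the worst-case error only from the noise level $\epsilon$ to $\epsilon/\sqrt{\log N}$.

The results have three limits. We do not determine the transition between $c_*N$ and $C_*N$. The lower bounds involving $T$ use dense or nearly dense networks and need not hold when the network is known to be sparse. Finally, the constants are not optimized, so the results give no numerical correction to the estimate 0.632 at $N=98$.

## REFERENCES

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44, 2479–2506.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

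Chevallier, J. and G. Ost (2024). Community detection for binary graphical models in high dimension. arXiv:2411.15627.

Deshpande, Y., L. Mackey, V. Syrgkanis, and M. Taddy (2018). Accurate inference for adaptive linear models. *International Conference on Machine Learning*.

DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Springer.

Guðmundsson, G. S. and C. Brownlees (2021). Detecting groups in large vector autoregressions. *Journal of Econometrics* 225, 2–26.

Han, F., H. Lu, and H. Liu (2015). A direct estimation of high dimensional stationary vector autoregressions. *Journal of Machine Learning Research* 16, 3115–3150.

Jiang, S. and J. Fan (2024). Optimal estimation of parameters in degree corrected mixed membership models. arXiv:2410.07621.

Jiao, J., K. Venkat, Y. Han, and T. Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61, 2835–2885.

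Jin, J. and Z. T. Ke (2017). A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.

Jin, J., Z. T. Ke, and S. Luo (2024). Mixed membership estimation for social networks. *Journal of Econometrics* 239, 105369.

Ke, Z. T. and J. Wang (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Noskov, F. and M. Panov (2023). Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition. arXiv:2307.14530.

Wang, E. and S. Xu. Mixed membership estimation in Bayesian network autoregression. Manuscript, University of Mannheim.

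Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 3702–3720.

## APPENDIX A: PROOFS OF RESULTS

### A.1. Preliminaries

We use four standard facts.

**(F1)** Let $\|F\|\le(1+\rho)/2$, and let $Y_t=FY_{t-1}+\sigma\xi_t$ be stationary or started at zero. The stacked path has covariance of norm at most $C$. Fix unit vectors $u,v$ and $j\in\{0,1\}$. By the Hanson–Wright inequality, the average of $u'Y_{t-j}Y_{t-1}'v$ over $n$ periods is within $C(\sqrt{x/n}+x/n)$ of its mean with probability at least $1-2e^{-x}$. Taking $x\asymp\log N$ gives entrywise bounds. Taking $x\asymp N$ and using a net gives spectral bounds.

**(F2)** Suppose an $N\times N$ matrix has independent centered entries bounded by $b_1$, and its row and column sums of variances are at most $b_2^2$. Then its norm is at most $C(b_2+b_1\sqrt{\log N})$ with high probability (Bandeira and van Handel, 2016).

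**(F3)** For $g$ on $[-1,1]^K$, substitute $u(a)=\cos\vartheta_a$ and convolve in each coordinate with a Jackson kernel of degree of order $k$ and at most $k/K$ (DeVore and Lorentz, 1993). The resulting polynomial is linear in $g$, is bounded by $\|g\|_\infty$, and is within $C\,\mathrm{Lip}(g)/k$ of $g$. Expansion in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^k\|g\|_\infty$.

**(F4)** For even $n$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-\ell,\ell]$ with equal moments through order $n$ and $\int|x|\,d(\nu_1-\nu_0)\ge c\ell/n$ (Cai and Low, 2011, Lemma 1, with Bernstein's approximation bound for $|x|$).

The next lemma is a form of the usual time change for Gaussian martingales. Deshpande et al. (2018) use predictable weights for a related purpose.

**LEMMA A.1.** *Let the vectors $v_t$ be predictable for the innovations $\xi_t$, with $\sum_tv_tv_t'\preceq I$. Let $W^*$ be an independent standard Gaussian matrix. Then $\sum_t\xi_tv_t'+W^*(I-\sum_tv_tv_t')^{1/2}$ is standard Gaussian and independent of the initial $\sigma$-field.*

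**PROOF.** Integrate out $W^*$. The conditional characteristic function at a matrix $F$ becomes

$$
e^{-\|F\|_F^2/2}\,\mathbb E\exp\Big(\mathrm i\sum_t\xi_t'Fv_t+\tfrac12\sum_t\|Fv_t\|^2\Big).
$$

The exponential is the final value of a bounded martingale started at one. ∎

### A.2. Lower bounds

In this subsection $\mu=0$, $\sigma=1$, $\Theta=\sqrt p\,I$ with $p\le1/100$, and $B=(1-b)\mathbf 1\mathbf 1'+bI$. The constant $b\in(0,1/2]$ is fixed in the proof of Theorem 2.2. The constants used to choose it depend on neither $b$ nor $z$.

Some units are pure. The others are *free*, with

$$
\pi_i=(\tfrac12+x_i)e_1+(\tfrac12-x_i)e_2,\qquad |x_i|\le\tfrac12 .
$$

A free unit has largest weight $1/2+|x_i|$. All link probabilities $p(1-b+b\pi_i'\pi_j)$ lie in $[p/2,p]$.

Such a parameter belongs to $\mathcal M(d)$ for large $z$ whenever $Np\ge d$ and each group has at least $N/(3K)$ pure units. Parts 1, 2 and 4 of Assumption 2.1 are immediate. The matrix in part 3 has positive entries with bounded ratios, so part 3 follows from the Perron–Frobenius theorem and compactness.

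**LEMMA A.2.** *Let $p\ge1/\log N$, and let $x$ be fixed or random. Let $\hat D$ be a random diagonal matrix with $\mathbb E\|\hat D-D\|_F^2\le Nv$ and $\|\hat D-D\|=o_p(Np)$. Let $\tilde\Phi=\Phi+sW$, where $W$ is an independent standard Gaussian matrix and $s^2\le cN^2p^2/(N+T)$. From $(\tilde\Phi,\hat D)$ alone one can generate a panel whose joint law with $x$ differs from the true one in TV by at most*

$$
C\{(T+\log^2N)\,v/(N^2p^3)\}^{1/2}+o(1).
$$

**PROOF.** For $\|F\|\le(1+\rho)/2$, start $Y_t=FY_{t-1}+\xi_t$ at zero and run it for $n=T+\lceil\log^2N\rceil$ steps. Let $\mathbb V_F$ be the law of the last $T$ states. The state covariance converges geometrically, so $\mathbb V_F$ is within $o(1)$ of the stationary law in TV. The chain rule for relative entropy and Pinsker's inequality give

$$
\mathrm{TV}(\mathbb V_F,\mathbb V_{\boldsymbol\Phi})\le C\sqrt n\,\|F-\boldsymbol\Phi\|_F. \tag{A.1}
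$$

We next show that $\mathbb V_F$ can be simulated from $F+W/\sqrt\tau$, where $\tau=C(N+T)$. Stop the path before $\Lambda=\sum_t Y_{t-1}Y_{t-1}'$ would violate $\Lambda\preceq\tau I$. By (F1), early stopping has probability $o(1)$. Append the observation $Y^*=F(\tau I-\Lambda)^{1/2}+W^*$. The likelihood ratio against $F=0$ is then $\exp(\tau\langle F,Z\rangle-\tau\|F\|_F^2/2)$, where

$$
\tau Z=\sum_tY_tY_{t-1}'+Y^*(\tau I-\Lambda)^{1/2}.
$$

Thus $Z$ is sufficient, and by Lemma A.1 it has the law of $F+W/\sqrt\tau$. The conditional law of the path given $Z$ provides the simulation.

Finally, take $F=\rho\hat D^{-1/2}\Phi\hat D^{-1/2}$. With high probability all $D_i\asymp Np$, $\|F\|\le(1+\rho)/2$, and

$$
\|F-\boldsymbol\Phi\|_F^2\le \frac{C}{(Np)^{4}}\sum_{i,j}\Phi_{ij}^2\{(\hat D_i-D_i)^2+(\hat D_j-D_j)^2\}\le \frac{C\|\hat D-D\|_F^2}{(Np)^3}.
$$

The observable matrix $\rho\hat D^{-1/2}\tilde\Phi\hat D^{-1/2}$ equals $F$ plus independent Gaussian errors with known variances at most $1/\tau$. Add noise to make these variances equal to $1/\tau$, simulate, and apply (A.1). ∎

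Suppose now that $T\ge N$. The *enlarged data* are $\tilde\Phi$ and $\hat D_i=D_i+sZ_i$, where the $Z_i$ are independent standard normal and

$$
s^2=c_5N^2p^3/T.
$$

For small $c_5$, Lemma A.2 shows that they reproduce the panel within TV $1/20$.

Fix a free unit $i$ and all other memberships. Consider the *reduced data*, which consist of $\hat D_i$ and of $U_e=\Phi_e+(s/2)W_e$ for the $2N-1$ links $e$ incident to $i$. These generate the enlarged data without knowledge of $x_i$, as follows.

Adding and subtracting a fresh $\mathcal N(0,s^2/4)$ variable splits $U_e$ into two copies of $\Phi_e$ with independent errors of variance $s^2/2$. The first copy, with extra noise, gives $\tilde\Phi_e$. The second copies for $(i,j)$ and $(j,i)$ sum to $\Phi_{ij}+\Phi_{ji}+sZ_j$. All remaining links can be simulated.

Let $f_x$ be the density of the reduced data at $x_i=x$. The reference measure is the law of $U$ at $x_i=0$ times Lebesgue measure, and $\|\cdot\|_2$ is the associated $L^2$ norm. The map $x\mapsto f_x$ is a polynomial, so it extends to complex arguments. Put $m_i=\sum_{j\ne i}(\pi_{j1}-\pi_{j2})$.

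**LEMMA A.3.** *If $s\ge4\bar u$ and $\zeta\in\mathbb C$ satisfies $p|\zeta|^2\le1/100$, then*

$$
\|f_\zeta\|_2^2\le\frac{C(1+|\zeta|^4)}{\sqrt{Np}}\exp\Big\{C|\zeta|^2\Big(\frac{p\,m_i^2}N+\frac{T}{Np^2}\Big)\Big\}.
$$

**PROOF.** Write the probability of link $e$ as $p_e+\gamma_e$, where $p_e$ is its value at zero. For links between $i$ and $j\ne i$, we have $\gamma_e=pb\zeta(\pi_{j1}-\pi_{j2})$. These satisfy $|\gamma_e|\le p|\zeta|/2$ and $|\sum_e\gamma_e|\le p|\zeta||m_i|$. For the loop, $\gamma_e=2pb\zeta^2$.

The Fourier transform of $f_\zeta$ in the degree variable is $e^{-s^2t^2/2}\prod_e\mathbb E_0[\varphi_e\mid U_e]$, where

$$
\varphi_e=e^{\mathrm it\Phi_e}\Big(1+\gamma_e\frac{A_e-p_e}{p_e(1-p_e)}\Big)
$$

and $t$ is doubled for the loop. The loop factor has second moment at most $C(1+|\zeta|^4)$.

By convexity, the $\chi^2$ divergence of the law of $U_e$ given $\Phi_e$ from its marginal law is at most $\kappa=e^{4\bar u^2/s^2}-1$. Note that $\kappa\le\min(1/2,C/s^2)$. By Cauchy–Schwarz, every function $\varphi$ of $\Phi_e$ satisfies $\mathrm{Var}\,\mathbb E_0[\varphi\mid U_e]\le\kappa\,\mathrm{Var}\,\varphi$. Equivalently,

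$$
\mathbb E_0\big|\mathbb E_0[\varphi\mid U_e]\big|^2\le(1-\kappa)|\mathbb E_0\varphi|^2+\kappa\,\mathbb E_0|\varphi|^2. \tag{A.2}
$$

Let $1-\psi(t)$ be the characteristic function of the uniform weight, and put $a(t)=\mathrm{Re}\,\psi(t)$. Then $|\psi|^2\le2a$ and $a(t)\ge c\min(t^2,1)$. For a link other than the loop, $\mathbb E_0|\varphi_e|^2\le1+p|\zeta|^2$. Since $|p_e+\gamma_e|^2\le p/40$, we also have

$$
|\mathbb E_0\varphi_e|^2=|1-(p_e+\gamma_e)\psi|^2\le1-pa/2-2\,\mathrm{Re}(\gamma_e\psi).
$$

The product of the bounds (A.2) over these links is therefore at most

$$
\exp\big\{(1-\kappa)\big(-Npa/2+2\sqrt{2a}\,p|\zeta||m_i|\big)+2N\kappa p|\zeta|^2\big\}.
$$

Now use $2\sqrt{2a}\,p|\zeta||m_i|\le Npa/4+8p|\zeta|^2m_i^2/N$ and $N\kappa p\le CT/(Np^2)$. The claim follows from Plancherel's identity, because $\int e^{-s^2t^2-Npa(t)/8}\,dt\le C/\sqrt{Np}$. ∎

**PROOF OF THEOREM 2.1.** Give each group $\lfloor N/(2K)\rfloor$ pure units, and let the rest be free. We prove the bound $c\log(1+\beta)/\log N$ in two experiments.

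*Experiment I.* Take $p=d/N$ and $\beta=R=\sqrt{\log N/d}\le1$. Reveal $A$, which generates the panel exactly. The reduced data for unit $i$ are its incident links. Their likelihood ratio against $x_i=0$ satisfies

$$
\|f_\zeta\|_2^2=\prod_e\Big(1+\frac{|\gamma_e|^2}{p_e(1-p_e)}\Big)\le e^{Cd|\zeta|^2}\le N^C\qquad\text{for }|\zeta|\le R.
$$

*Experiment II.* Suppose that $T\le cN^2$. Take

$$
\beta=\sqrt{N\log N/T},\qquad R=\min(\beta,\beta^{1/3}),\qquad p=\frac1{100\max(1,R^2)},
$$

and reveal the enlarged data. The hypotheses ensure that $Np\ge d$, $p\ge1/\log N$ and $s\ge4\bar u$. Moreover, $R^2T/(Np^2)\le C\log N$. Hence Lemma A.3 gives $\|f_\zeta\|_2\le N^C$ for $|\zeta|\le R$, provided that $m_i^2\le N\log N$.

In either experiment, Cauchy's estimate bounds the $j$th Taylor coefficient of $f_\zeta$ by $N^CR^{-j}$ in norm. Apply (F4) with

$$
\ell=\frac{\min(R,1)}{10},\qquad n=2\Big\lceil\frac{C'\log N}{\log(R/\ell)}\Big\rceil .
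$$

The terms through order $n$ cancel. For large $C'$,

$$
\Big\|\int f_x\,d(\nu_1-\nu_0)\Big\|_2\le2N^C\sum_{j>n}(\ell/R)^j\le N^{-5}.
$$

The two mixtures for unit $i$ are thus within TV $N^{-3}$. In Experiment II this follows from Cauchy–Schwarz on $\{|\hat D_i|\le N^2\}$, whose complement has exponentially small probability.

Draw the free coordinates independently from $\nu_0$, and switch their laws to $\nu_1$ one at a time. At every step $m_i=2\sum_{j\ne i}x_j$, the sum running over free units. Hoeffding's inequality gives $\mathbb P(m_i^2>N\log N)\le N^{-3}$. Summing over the steps shows that the two full mixtures are within TV $o(1)$. The corresponding panel laws are within $1/10+o(1)$.

The prior means of $\Psi$ differ by at least $c\ell/n$, and its prior standard deviations are at most $\ell/\sqrt N$. An estimator with error below a small multiple of $\ell/n$ would therefore identify the prior. Every test has average error probability at least $9/20-o(1)$. This proves the lower bound at the scale $\ell/n\asymp\log(1+\beta)/\log N$.

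Since $\log(1+\cdot)$ is increasing and subadditive, the larger of the two bounds is at least $cr$. If $T>cN^2$, then $N/T\le C/d$ and Experiment I suffices. ∎

**PROOF OF THEOREM 2.2.** Take $p=1/100$. Give each of groups $3,\dots,K$ exactly $\lfloor N/K\rfloor$ pure units, and let the rest be free. Consider two priors with independent coordinates.

- Under the first, $x_i=\pm1/2$ with equal probabilities, so $\Psi=1$.
- Under the second, $x_i=0$ with probability $1/2$ and $x_i=\pm1/2$ with probability $1/4$ each. Then $\Psi\le1-1/(3K)$ with high probability.

Under both priors, the parameter lies in $\mathcal M(d)$ with high probability.

Let $\hat D$ be the expected degree matrix at $x\equiv0$. Since $\mathbb E(\sum_j x_j)^2\le N$, Lemma A.2 applies with $v=CN$ and $s^2=cN$. Thus $\tilde\Phi$ reproduces the panel within TV $C\sqrt{c_*}+o(1)$.

Compare the law of $\tilde\Phi$ with its law at $x\equiv0$. Only pairs of free units are affected. Each contributes a likelihood ratio $1+2pb\,x_ix_j\chi(\tilde\Phi_{ij})$, with the same centered function $\chi$. The argument for (A.2) gives $\mathbb E_0\chi^2\le C/N$.

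Let $x,\tilde x$ be independent draws from either prior. The second moment of the mixture likelihood ratio is at most

$$
\mathbb E\exp\{Cb^2\langle x,\tilde x\rangle^2/N\}\le(1-C'b^2)^{-1/2},
$$

because $\langle x,\tilde x\rangle/\sqrt N$ is sub-Gaussian. Fix $b$ so that this bound is at most $1.01$. Each mixture is then within TV $1/20$ of the same law. For small $c_*$, the two panel laws are within TV $1/4$, and the testing argument above finishes the proof. ∎

**PROOF OF PROPOSITION 2.1.** Use the units of Theorem 2.1, with $p=1/100$ and the enlarged data. Let the free coordinates be independent, equal to $0$ with probability $1/2$ and to $\pm h$ with probability $1/4$ each. Here $h=c\sqrt{N/T}\le1/10$.

With probability at least $0.96$, we have $m_i^2\le N$. In that case Lemma A.3 and Cauchy's estimate on $|\zeta|\le\sqrt{N/T}$ give $\|f_{\pm h}-f_0\|_2\le CcN^{-1/4}$. Under $f_0$, the variable $\hat D_i$ lies in an interval of length $C\sqrt N$ with probability at least $0.95$. Cauchy–Schwarz on this interval gives $\mathrm{TV}(f_{\pm h},f_0)\le1/10$ for small $c$.

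Every guess of $1\{x_i\ne0\}$ therefore errs with probability at least $0.43$. Consequently, at least a tenth of the guesses are wrong with probability at least $0.36$. For guesses based on the panel, this probability is at least $0.31$.

Now guess $x_i\ne0$ when $\max_a\hat\pi_{ia}>(1+h)/2$. Under any relabeling, each wrong guess contributes at least $h^2/4$ to the squared error. ∎

### A.3. Upper bounds

**PROOF OF LEMMA 2.1.** Put $\delta=\|\Theta\|_F^2$. The bounds below hold with high probability. Assumption 2.2 implies that $\epsilon$ is smaller than any prescribed constant and that $1/\delta+\epsilon\eta\le Cr$.

*Step 1: preliminary estimates.* Given the graph, the two segments used in step 1 of the algorithm have mutual information at most $CN\rho^{2T_1}$. Up to TV $o(1)$, their scaled difference is therefore a stationary path with $\mu=0$ and the same $\boldsymbol\Phi$ and $\sigma$. We work with such a path. Its covariance satisfies $\sigma^2I\preceq\Sigma\preceq CI$.

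The matrices $B$ and $B^{-1}$ are bounded, and the link probabilities are at most $C\delta/N$. The pure units give $\bar D_i\asymp\delta$ and $\Pi'\Pi\succeq c_0NI$. Bernstein's inequality gives $\max_i|D_i/\bar D_i-1|\le C\sqrt{\log N/\delta}\le1/2$. Hence the nonzero entries of $\boldsymbol\Phi$ have order $1/\delta$, and its rows have bounded $\ell_1$ norm.

The estimate $\tilde F$ is a variant of that in Han et al. (2015). By (F1), $\Delta=\tilde F-\boldsymbol\Phi$ satisfies $\|\Delta\Sigma\|_{\max}\le C\sqrt{\log N/N}$. Each row then obeys

$$
\sigma^2\|\Delta_i\|^2\le\Delta_i\Sigma\Delta_i'\le C\sqrt{\log N/N},
$$

so $\|\Delta\|_{\max}<N^{-1/5}$. If the first branch of step 2 is selected, then $\delta\le CN^{1/6}$ and $\hat A=A$. If the second is selected, then $\delta\ge cN^{1/6}$. It therefore suffices to analyze two constructions without conditioning on the selection: the first branch with the true $A$, and the second branch when $\delta\ge cN^{1/6}$.

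*Step 2: a common representation.* In the first branch, put $H=NA/\mathbb E(\mathbf 1'A\mathbf 1)$ and $\epsilon_T=\varsigma=0$. Let $S$ be the positive multiple of $I$ with $M_b=SHS$. In the second branch, put

$$
H=\rho\bar D^{-1/2}\Phi\bar D^{-1/2},\qquad S=(\bar DD^{-1})^{1/2},\qquad\epsilon_T=\sqrt{N/T},\qquad\varsigma=\sigma/\sqrt\tau .
$$

In both branches $\|S-I\|\le\eta$ and $\epsilon_T\delta^{-1/2}\le\epsilon\eta$. Also $\mathbb EH=XBX'$, where $X=N^{-1/2}\mathrm{diag}(\alpha)\Pi$ and $\alpha_i\asymp1$. The entries of $E=H-\mathbb EH$ are independent, bounded by $C/\delta$, and have variances at most $C/(N\delta)$. By (F2), $\|E\|\le C\delta^{-1/2}$.

We claim that

$$
M_b=SXBX'SJ_b+E+\varsigma W_b+\Delta_b,\qquad\|\Delta_b\|\le C\epsilon\eta,\qquad\|J_b-I\|+\varsigma\|W_b\|\le C\epsilon_T. \tag{A.3}
$$

Here $W_b$ is standard Gaussian and independent of the graph, the random index sets, and everything computed from earlier blocks.

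In the first branch this is immediate. In the second, (F1) gives $\|\hat\Sigma_b-\Sigma\|\le C\epsilon_T$. Apply Lemma A.1 within block $b$ to $v_t=\sqrt\tau\,T_0^{-1}\hat\Sigma_0^{-1}Y_{t-1}$, stopped before its constraint would fail. For $\tau=cT$ with $c$ small, stopping has probability $o(1)$. Thus $M_b$ equals $SHSJ_b+\varsigma W_b$, apart from the error caused by using $\hat\sigma$.

Since $\mathrm{tr}\,\Sigma=N\sigma^2+O(\|\boldsymbol\Phi\|_F^2)$ and $\|\boldsymbol\Phi\|_F^2\le CN/\delta$, the entrywise bound in (F1) gives $|\hat\sigma-\sigma|\le\eta$. Finally, $\|SESJ_b-E\|\le C\delta^{-1/2}(\eta+\epsilon_T)$. This proves (A.3).

*Step 3: the instruments.* Define $V^\circ$ like $V$, with $H$ in place of $M_1$. Let $U$ be an orthonormal basis for the columns of $X$. Its rows have norm at most $C/\sqrt N$. The rows of $X$ inside $\mathcal C$, and those outside, each have Gram matrix $X'X/2+o(1)$. Thus the columns $\mathcal C$ of $XBX'$ have $K$ singular values of order one.

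Row projection is a contraction that commutes with rotations. Wedin's singular subspace theorem therefore gives orthogonal $O,O^\circ$ with

$$
\|V^\circ-UO^\circ\|_F\le C\delta^{-1/2},\qquad\|V-V^\circ O\|_F\le C(\eta+\epsilon_T). \tag{A.4}
$$

Hence $\Gamma=(V'SX)^{-1}$ and $\tilde\Gamma=(\tilde V'SX)^{-1}$ are bounded and have bounded inverses.

Chebyshev's inequality gives $\|U'EU\|\le\epsilon\eta$. By (A.4), both $V'EV$ and $\tilde V'EV$ are then $O(1/\delta+\epsilon\eta)=O(r)$. Since $\varsigma\le C\epsilon/\sqrt N$, independence makes $\varsigma V'W_2V$, $\varsigma V'W_3V$ and $\varsigma\tilde V'W_3V$ all $O(\epsilon\eta)$. With the well-conditioned matrix $F=BX'SJ_3V$, we obtain

$$
V'M_2V=\Gamma^{-1}B(\tilde\Gamma^{-1})'+O(r),\quad V'M_3V=\Gamma^{-1}F+O(r),\quad\tilde V'M_3V=\tilde\Gamma^{-1}F+O(r).
$$

It follows that $\hat Q=\Gamma^{-1}B(\Gamma^{-1})'+O(r)$.

*Step 4: the measurements.* Let $\mathcal F$ be generated by the index sets and the columns $\mathcal C$ of $H$. Then $V^\circ$ is $\mathcal F$-measurable. Work on the event that $K\le|\mathcal C_l|\le Nq_l$ for every $l$. Define $V_l^\circ$ from $V^\circ$ as $V_l$ is defined from $V$. By (A.3) and (A.4),

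$$
M_2V_l=SXF_l+Z_l,\qquad F_l=BX'SJ_2V_l,\qquad Z_l=EV_l^\circ O+\varsigma W_2V_l+O(\epsilon\eta).
$$

Condition on everything except the assignment to $\mathcal C_0,\dots,\mathcal C_k$. By (A.4), the mean of $F_l$ has smallest singular value at least $cq_l$. Its entries have variance at most $C/N$, because the rows of $V$ are bounded by $C/\sqrt N$. Hence $\|F_l^{-1}\|\le C/q_l$ for all $l$.

The columns of $E$ in $\mathcal C_l$ are independent of $V^\circ$, and $W_2$ is independent of $V$. Thus $V^{\circ\prime}EV_l^\circ$ and $\varsigma V'W_2V_l$ have second moments at most $C\epsilon^2/N$. Together with (A.4), this gives $V'Z_l=O(\epsilon\eta)$ for all $l$.

Therefore $G_l=V'M_2V_l=\Gamma^{-1}F_l+V'Z_l$ satisfies $\|G_l^{-1}\|\le C/q_l$, and

$$
M_2V_lG_l^{-1}=SX\Gamma+(EV_l^\circ O+\varsigma W_2V_l)G_l^{-1}+O(k\epsilon\eta). \tag{A.5}
$$

The middle term has norm at most $Ck\epsilon$. Multiplying it by $S$ changes only the remainder.

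The $V_l$ have disjoint supports. Their polar decompositions give $W_2V_l=\Xi_l(V_l'V_l)^{1/2}$, where the $\Xi_l$ are independent standard Gaussian matrices, independent of $(H,\mathcal F)$. Define $\omega_{il}$ as row $i$ of

$$
\big[\sqrt N\,EV_l^\circ/(\epsilon\sqrt{q_l}),\ \ \Xi_l\big].
$$

Since $\|V_l'V_l\|\le Cq_l$, equation (A.5) yields (2.3) with bounded $\Gamma_l$. Here $S_i$ is the $i$th diagonal entry of $S$.

Given $\mathcal F$, different $\omega_{il}$ use disjoint entries of $E$ and of the $\Xi_l$. They are independent and centered, with bounded second moments. The summands in a row of $\sqrt NEV_0^\circ$ are bounded by $C/\delta$. Bernstein's inequality bounds that row by $C(\epsilon\sqrt{\log N}+\log N/\delta)\le C\epsilon\sqrt{\log N}$, with failure probability at most $N^{-2}/2$. The Gaussian tail bound completes (b). ∎

**PROOF OF LEMMA 2.2.** Condition on $\mathcal F$ and on all $\omega_{i0}$, on the event $\max_i\|\omega_{i0}\|\le C\sqrt{\log N}$. Choose $c_2$ and then $c_1$ small, $C_2$ large, and $c_4$ small. For all $(\Gamma,\Gamma_l)$ obeying the bounds of Lemma 2.1 and all $G\in\mathcal G$, the quantities $\lambda,\bar y$ computed from $y_{i0}^*$ then satisfy

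$$
\bar u_i:=(\alpha_i\pi_i'\Gamma/\lambda-\bar y)/L\in[-1,1]^K,\qquad\|\alpha_i\pi_i'\Gamma G^{-1}\|_1/\lambda\ge c_4 . \tag{A.6}
$$

In the local case we also have $\|y_{i0}^*\|\ge2c_2$. Finally, choose $c_3\le1$ so small that $\{C(1+\epsilon\sqrt{\log N})\}^{2k}\le N^{1/80}$ for the constants $C$ below. In both cases, $L/k\asymp r$.

*Regularity of $h_\phi$.* The function $\phi$ in (2.2) is $C$-Lipschitz, and $\mathcal Q$ is affine in each $u_l$. By (F3),

$$
|\mathcal Q|\le C^kw,\qquad\|\nabla_{u_l}\mathcal Q\|\le\frac{C^kw}{1+\|u_l\|},\qquad\|\nabla_{u_l}\log w\|\le\frac1{1+\|u_l\|}.
$$

The derivatives of $u_l$ in $y_l$ and $y_0$ are at most $C(1+\|u_l\|)/L$ almost everywhere. The coefficients of $\mathcal Q$ are $C^k/L$-Lipschitz in $\bar y$, in the $\ell_1$ norm. Consequently,

$$
|h_\phi-\phi(\bar y)|\le LN^{3/80},\qquad|h_\phi(y)-h_\phi(\tilde y)|\le N^{3/80}\sum_{l=0}^k\|y_l-\tilde y_l\|. \tag{A.7}
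$$

*Fixed matrices.* Treat $(\Gamma,\Gamma_l)$ as deterministic and evaluate $h_\phi$ at $y_i^*=(y_{il}^*)_l$. The $u_l$ are independent with common mean $\bar u_i$. Hence $\mathbb E\mathcal Q$ is the Jackson polynomial at $\bar u_i$. Also,

$$
\mathbb E(1+\|u_l\|)^2\le C(1+\epsilon^2k/L^2)\le C(1+\epsilon\sqrt{\log N})^2 .
$$

The truncation in (2.1) therefore changes the mean by at most $LC^kN^{-1/40}\,\mathbb Ew^2\le LN^{-1/80}$. By (F3) and (A.6),

$$
\mathbb Eh_\phi(y_i^*)=g\big(\pi_i'\Gamma G^{-1}/\|\pi_i'\Gamma G^{-1}\|_1\big)+O(L/k).
$$

By (A.7) and Hoeffding's inequality, the average over $i$ is within $L/k$ of its mean, except with probability $2\exp(-cN^{37/40}/k^2)$.

*Random matrices.* An $N^{-2}$-net for $(\Gamma,\Gamma_0,\dots,\Gamma_k)$ has at most $\exp(C\log^2N)$ points. Take a union bound over this net, over $\mathcal G$, and over the family of functions. Markov's inequality gives $N^{-1}\sum_{i,l}\|\omega_{il}\|\le\log^2N$ with high probability. Since $r\ge c/\sqrt{N\log N}$, (A.7) shows that the discretization error is $o(r)$. The bound thus holds at the random matrices of Lemma 2.1.

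*The observed measurements.* By (2.3) and (A.7), replacing $y_{il}$ by $S_iy_{il}^*$ changes $\hat m$ by at most $CN^{3/80}k^2\epsilon\eta=o(r)$. In the local case, multiplication by $S_i$ leaves $\bar y$ and every $u_l$ unchanged. In the global case, it changes $\hat m$ by at most $CN^{3/80}\eta\log^3N$. This is again $o(r)$, because then $r\ge c/\log N$. ∎

**PROOF OF THEOREM 2.3.** Apply Lemma 2.2 to a family containing $f,g_0,\dots,g_K$. Take $C_3$ at least as large as the constant bounding $\|\Gamma\hat Q\Gamma'-B\|/r$ in Lemma 2.1. We have $m(g_0,\Gamma)=0$ and

$$
m(g_a,\Gamma)\le(1-c_0)t_0=t_0-4C_3r.
$$

The point of $\mathcal G$ nearest to $\Gamma$ is therefore feasible in step 6.

Let $\hat\Gamma$ be any feasible point, and put $P=\Gamma\hat\Gamma^{-1}$. Both $P$ and $P^{-1}$ are bounded. The first constraint gives $m(g_0,\hat\Gamma)\le3C_3r$. Each group has at least $c_0N$ pure units, so all entries of $P$ are at least $-Cr$.

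The second constraint gives $m(g_a,\hat\Gamma)<t_0$. Hence some unit $i$ satisfies $\pi_i'P/\|\pi_i'P\|_1=e_a'+O(r)$. Multiplying by $P^{-1}$ shows that all entries of $P^{-1}$ are also at least $-Cr$.

We now use a quantitative form of the identification argument of WX. Since $\sum_jP_{aj}(P^{-1})_{ja}=1$, there is an index $j(a)$ at which both factors are at least $c$. For $a'\ne a$, we have $\sum_jP_{a'j}(P^{-1})_{ja}=0$, and every term is at least $-Cr$. Thus $|P_{a'j(a)}|\le Cr$.

It follows that $j(\cdot)$ is a bijection and that $P$ is within $O(r)$ of a permutation matrix times a positive diagonal matrix. The third constraint says that $P^{-1}B(P^{-1})'$ has diagonal $1+O(r)$. Since $B_{aa}=1$, the diagonal factor is $I+O(r)$.

Thus $P=P_0+O(r)$ for some $P_0\in\mathcal P_K$. For every $g$ in the family,

$$
\hat m(g,\hat\Gamma)=\frac1N\sum_{i=1}^Ng(\pi_i'P_0)+O(r). \tag{A.8}
$$

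Taking $g=f$ proves (a).

For (b), add to the family a uniform $r$-net of the 1-Lipschitz functions on the simplex that vanish at $e_1$. The logarithm of its size is at most $Cr^{-(K-1)}\log(1/r)=o(\sqrt N)$. Choose a probability measure $\hat\nu$ on the simplex that minimizes $\max_g|\int g\,d\hat\nu-\hat m(g,\hat\Gamma)|$ over this net. By (A.8), the relabeled membership distribution attains a value of order $r$. The triangle inequality and Kantorovich duality then give (b). ∎
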